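# Self-Play RLHF at the Minimax Rate: The Dimension of a Single Prompt Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-play Reinforcement Learning from Human Feedback (RLHF), a max-player learns the equilibrium of a KL-regularized preference game while a min-player helps it collect comparisons. The framework behind Two-Agent Nash Policy Optimization (TANPO) guarantees regret of order $\sqrt T$. Later logarithmic bounds pay either an exponential in the inverse KL coefficient $1/\alpha$ or an eluder dimension taken over all prompts. We show that, for a class of $N$ possibly non-transitive preference models, the minimax regret is

$$\Theta\left(\min\left\{\sqrt{\kappa dT\log N},\ \frac{\kappa d\log N}{\alpha\log d}\right\}\right).$$

Here $\kappa$ is the inverse Fisher information of the link, and $d$ is the eluder dimension at **one prompt** and at the **fixed scale** $\alpha$. The upper bound needs no coverage condition and is uniform in $T$. The lower bound matches it up to a universal constant when $\alpha\log d$ is small, $N$ is polynomially large and $T\ge\kappa d\log N$. A second algorithm bounds the total duality gap of both players in arbitrary zero-sum games. It uses the dimension over all prompts, and we prove that the single-prompt dimension is insufficient for that task.

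## 1 Introduction

Preference alignment can be posed as a game between two language models, each penalized for leaving a reference policy (Munos et al., 2024; Ye et al., 2024). The paper *Provably Efficient and Practical Self-Play for Better LLM Alignment*, which we call the TANPO paper, studies how to learn this game online. Its Theorem 1 bounds the max-player's regret by $O(\sqrt{d_{\rm TGEC}T\log(N/\delta)})$, where $d_{\rm TGEC}$ is a two-player generalized eluder coefficient.

Subsequent work uses the curvature of the KL penalty to obtain faster rates. The strongest bounds we know for general preference classes are those of Nan et al. (2026) and Wang et al. (2026), shown in Table 1. They leave two issues open. *First*, both grow with $T$, even for a finite class. *Second*, each contains a factor that can be enormous on simple problems. One is exponential in $1/\alpha$. The other is an eluder coefficient of the whole class, and such coefficients can be of order $N$ with only two responses.

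This leads to our question: *What is the true cost of exploration in regularized self-play?*

| Result | Regret, up to constants |
|---|---|
| TANPO paper, Theorem 1 | $\sqrt{d_{\rm TGEC}\,T\log(N/\delta)}$ |
| Wang et al. (2026), Theorem 2 | $\alpha^{-1}e^{3/\alpha}\log T\,\log(NT/\delta)$ |
| Nan et al. (2026), BENPO | $\alpha^{-1}d_{\mathcal P}\log(NT/\delta)$ |
| **Theorem 1** | $\kappa\,\alpha^{-1}(d/\log d)\log(N/\delta)$ |
| **Theorem 2** (lower bound, large $T$) | $\kappa\,\alpha^{-1}(d/\log d)\log N$ |

Table 1: The second and third rows concern win-rate payoffs, for which $\kappa=1/4$. The coefficient $d_{\mathcal P}$ refers to the whole class, and $d$ to one prompt.

**Contributions.**

1. We give a two-agent algorithm with regret $O(\kappa d\log(N/\delta)/(\alpha\log d))$ at all horizons simultaneously. The coefficient $d$ can be taken at most a constant times the eluder dimension of a single prompt at scale $\alpha$ (Theorem 1, Proposition 1).
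2. We prove a lower bound that matches in $T$, $\kappa$, $d$, $\alpha$ and $N$, including the factor $1/\log d$ (Theorem 2).
3. For arbitrary zero-sum games, we bound the total duality gap of the two policies that collect the data, again uniformly in $T$ (Theorem 3).
4. We show that neither the algorithm nor the structural assumption of the TANPO paper can yield Theorem 1 (Proposition 2).

**Related Works.** Appendix A discusses earlier results and the origins of the techniques we use.

## 2 Preliminaries

**RLHF pipeline.** The prompt set $\mathcal X$ and response set $\mathcal A$ are finite, and their sizes do not enter our upper bounds. In episode $t$ the learner chooses policies $\pi^t,\mu^t$. A prompt $x_t\sim d_0$ is drawn, followed by independent responses $a_t\sim\pi^t(\cdot|x_t)$ and $b_t\sim\mu^t(\cdot|x_t)$. Write $z_t=(x_t,a_t,b_t)$. The label $y_t\in\{0,1\}$ follows $\mathbb P_{R^*}(\cdot|z_t)$, where

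$$\mathbb P_R(1|z)=\sigma(R(z)),\qquad |R|\le R_0 .$$

The link $\sigma$ is logistic, as in the TANPO paper. Theorems 1 and 3 also allow $\sigma(s)=\frac12+s$ with $R_0=\frac12$, which gives the win-rate game. Define

$$\kappa=\sup_{|s|<R_0}\frac{\sigma(s)(1-\sigma(s))}{\sigma'(s)^2}.$$

This equals $(e^{R_0/2}+e^{-R_0/2})^2$ for the logistic link and $1/4$ for the linear link.

**Two-Agent Zero-Sum Games.** Fix $\alpha>0$ and a reference policy $\pi_{\rm ref}$ of full support. Both players range over all policies, and

$$V(\pi,\mu)=\mathbb E_{x\sim d_0}\big[R^*(x,\pi,\mu)-\alpha D_{\rm KL}(\pi\|\pi_{\rm ref})+\alpha D_{\rm KL}(\mu\|\pi_{\rm ref})\big].$$

A distribution in place of a response denotes an average, and policies are conditioned on $x$. A dagger denotes a best response.

**Performance Metric.** With $(\pi^*,\mu^*)$ the equilibrium, let

$$\mathrm{Regret}(T)=\sum_{t\le T}\big[V(\pi^*,\mu^*)-V(\pi^t,\dagger)\big],\qquad \mathrm{DualGap}(T)=\sum_{t\le T}\big[V(\dagger,\mu^t)-V(\pi^t,\dagger)\big].$$

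The first is the metric of the TANPO paper. The second is at least as large, since it also charges the min-player.

## 3 Theory-Motivated Algorithms

### 3.1 Setup

The learner knows a class $\mathcal R$ of payoff functions. Write $R_x$ for the matrix $R(x,\cdot,\cdot)$. We call $\mathcal R$ *reciprocal* if every $R_x$ is skew-symmetric, meaning that the order of presentation does not affect a preference. Bradley–Terry classes, where $R(x,a,b)=r(x,a)-r(x,b)$, are reciprocal.

At a fixed prompt, the exploitability of $\pi$ in a skew-symmetric game $F$ is

$$\mathrm{Gap}_F(\pi)=\max_\mu\big\{F(\mu,\pi)-\alpha D_{\rm KL}(\mu\|\pi_{\rm ref})\big\}+\alpha D_{\rm KL}(\pi\|\pi_{\rm ref})\ \ge 0.$$

A reciprocal game has value zero, so episode $t$ contributes $\mathbb E_x\mathrm{Gap}_{R^*_x}(\pi^t(\cdot|x))$ to the regret.

### 3.2 Exploitability-Weighted Self-Play

**Algorithm 1** has a parameter $\eta>0$. It maintains a distribution $w_t$ on $\mathcal R$, starting from the uniform one.

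**In the first stage**, the max-player takes the equilibrium of the average game $\bar R_t=\mathbb E_{R\sim w_t}R$:

$$\pi^t(a|x)\propto\pi_{\rm ref}(a|x)\exp\big(\bar R_t(x,a,\pi^t)/\alpha\big).\tag{1}$$

A solution exists by Brouwer's theorem.

**In the second stage**, the min-player chooses, separately at each prompt, the response whose comparison with the max-player is most uncertain. That is, $\mu^t(\cdot|x)$ is a point mass on a maximizer in

$$v_t(x)=\max_b\ \mathbb E_{a\sim\pi^t(\cdot|x)}\mathrm{Var}_{R\sim w_t}R(x,a,b).\tag{2}$$

**In the last stage**, the learner observes $(z_t,y_t)$ and updates

$$w_{t+1}(R)\propto w_t(R)\,\sqrt{\mathbb P_R(y_t|z_t)}\,\Big(1+\eta^{-1}\mathrm{Gap}_{R_{x_t}}\big(\pi^t(\cdot|x_t)\big)\Big).\tag{3}$$

The last factor favors hypotheses under which the max-player has been doing badly. Regret therefore raises the unnormalized weight of the true model, and we show that the total weight cannot grow much.

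### 3.3 Self-Play When Both Agents Are Charged

**Algorithm 2** has parameters $B,\epsilon>0$ and does not need reciprocity.

1. Let $w_t(R)\propto\prod_{s<t}\sqrt{\mathbb P_R(y_s|z_s)}$ and $\bar R_t=\mathbb E_{w_t}R$.
2. Let $\mathcal C_t=\{R\in\mathcal R:\sum_{s<t}(R-\bar R_s)(z_s)^2\le B\}$, or $\mathcal C_t=\mathcal R$ if that set is empty.
3. For each $z$, let $M_t(z)$ be the projection of $\bar R_t(z)$ onto $[\min_{\mathcal C_t}R(z),\max_{\mathcal C_t}R(z)]$. Let $\omega_t(z)$ be the length of this interval, and set $h_t=(\omega_t-\epsilon)_+$.
4. Play a solution, which exists by Brouwer's theorem, of

$$\pi^t(a|x)\propto\pi_{\rm ref}(a|x)\,e^{(M_t+h_t)(x,a,\mu^t)/\alpha},\qquad \mu^t(b|x)\propto\pi_{\rm ref}(b|x)\,e^{(-M_t+h_t)(x,\pi^t,b)/\alpha}.$$

The bonus $h_t$ vanishes wherever the uncertainty is at most $\epsilon$.

## 4 Theoretical Analysis

### 4.1 Regret Analysis for Two-Player Nash RLHF

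**Assumption 1** (Realizability). *The class $\mathcal R$ contains $R^*$, has finite size $N\ge2$, and is bounded by $R_0$ in absolute value.*

Our structural quantity is the **single-prompt coefficient** $d_{\rm SP}(\epsilon)$, defined in Appendix B. It is always finite. Proposition 1 bounds it by four times the largest eluder dimension of one prompt, by the feature dimension of a linear or bilinear class, and by $|\mathcal A|$.

**Theorem 1** (Online regret). *Let Assumption 1 hold, let $\mathcal R$ be reciprocal, and let $d\ge\max\{d_{\rm SP}(\alpha),10\}$. For $T_0\in[1,\infty]$, run Algorithm 1 with*

$$\eta=\min\left\{\frac{45\kappa d}{\alpha\log d},\ \sqrt{\frac{20\kappa dT_0}{\log N}}\right\}.$$

*For every $\delta\in(0,\frac12)$, with probability at least $1-2\delta$, all finite $T\le T_0$ satisfy*

$$\mathrm{Regret}(T)\le2(\eta+2R_0)\log(N/\delta).$$

*In particular, if $T_0=\infty$ and $\alpha\le1$, then*

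$$\sup_T\ \mathrm{Regret}(T)\le\frac{180\,\kappa d}{\alpha\log d}\log\frac N\delta .$$

The algorithm does not use $\delta$, so integrating the tail gives expected regret $O((\eta+R_0)\log N)$.

The factor $1/\log d$ comes from splitting payoff errors at $\epsilon=\frac\alpha2\log d$. Smaller errors cost $e^{\epsilon/\alpha}/\alpha=\sqrt d/\alpha$ and need no structural assumption. Larger errors cost $d/\epsilon$.

### 4.2 A Matching Lower Bound

**Theorem 2** (Minimax optimality). *Take the logistic link, $R_0\ge1$, an integer $d\ge10$, and $N\ge(\kappa d/\alpha)^6$.*

*(a) Suppose $8\alpha\log(6d)\le1$ and $T\ge\kappa d\log N$. There is a reciprocal instance with $|\mathcal R|=N$ on which every learner has*

$$\max_{R^*\in\mathcal R}\mathbb E\,\mathrm{Regret}(T)\ge\frac1{576}\min\left\{\sqrt{\kappa dT\log N},\ \frac{\kappa d\log N}{8\alpha\log(6d)}\right\}.$$

*At every scale, both $d_{\rm SP}$ and the eluder dimension of each prompt are at most $d$.*

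*(b) Suppose $8\alpha\log(e\kappa d)\le1$ and $T\ge\kappa^2d\log N/\alpha^2$. There is a Bradley–Terry instance with $|\mathcal R|=N$ and $d_{\rm SP}\le d$ on which every learner has*

$$\max_{R^*\in\mathcal R}\mathbb E\,\mathrm{Regret}(T)\ge\frac1{576}\cdot\frac{\kappa d\log N}{8\alpha\log(e\kappa d)}.$$

Part (a), together with Theorem 1 for $T_0=T$, gives the rate in the abstract. Part (b) shows that the horizon-free bound is also optimal within Bradley–Terry models when $\kappa$ is at most polynomial in $d$. For larger $\kappa$ it is optimal there up to a factor $O(R_0)$.

### 4.3 Arbitrary Games and Both Players

Let $\dim_E(\mathcal R,\alpha)$ be the eluder dimension over all triples $(x,a,b)$.

**Theorem 3** (Bounded duality gap). *Let Assumption 1 hold, with $D\ge\max\{\dim_E(\mathcal R,\alpha),10\}$ and $\delta\in(0,\frac12)$. Run Algorithm 2 with $B=10\kappa\log(N/\delta)$ and $\epsilon=\frac\alpha2\log D$. With probability at least $1-2\delta$,*

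$$\sup_T\ \mathrm{DualGap}(T)\le\frac{450\,\kappa D}{\alpha\log D}\log\frac N\delta .$$

The next result explains why these theorems need different hypotheses, and why we depart from the TANPO framework.

**Proposition 2** (Obstructions). *For all large $T$, there are Bradley–Terry instances with $R_0=1$, $1/\alpha=O(\log T)$ and $\log N=O(\log T)$ that have the following properties.*

*(i) The first instance has two responses and $d_{\rm SP}\le1$. Every learner has worst-case expected $\mathrm{DualGap}(T)=\Omega(\sqrt T)$. The TANPO framework, with any tuning, has worst-case expected $\mathrm{Regret}(T)=\Omega(\sqrt T)$.*

*(ii) The second instance has $d_{\rm TGEC}(1/\sqrt T)=0$. Every learner has worst-case expected $\mathrm{Regret}(T)=\Omega(\sqrt T)$.*

On the first instance, Algorithm 1 has expected regret $O(\log^2T)$.

## 5 Conclusion

When the min-player is free to explore, the regret of regularized self-play is governed by the dimension of one prompt at one scale. We determined this regret up to a universal constant in the regime of Theorem 2(a).

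Our results are statistical. Both algorithms enumerate the class and solve fixed-point problems, so they lack TANPO's simple implementation, and we report no experiments. We do not claim that Theorem 3 or the infinite-class bound in Corollary 1 is tight.

## A Related Works

### A.1 Theoretical Studies of Regularized RLHF

Zhao et al. (2025) obtained logarithmic regret for KL-regularized bandits by bounding regret with squared estimation error. For preference games, Wu et al. (2025) and Wang et al. (2026) analyze greedy play, at a cost exponential in $1/\alpha$. Wang et al. also give dimension-dependent bounds for optimistic variants. Lee et al. (2026) use skew-symmetry to cancel first-order errors, as we do, and prove fast rates under feature coverage.

The closest result is BENPO (Nan et al., 2026), whose explorer also searches over responses at each prompt. Theorem 1 removes its dependence on $T$ and replaces its class-wide coefficient by $d/\log d$. For linear matrix games, Nayak et al. (2025) bound the cumulative duality gap by $O(\alpha^{-1}k^2\log^2T)$ in dimension $k$, using auxiliary sampling policies that are not charged. Theorem 3 treats general finite classes and charges the sampling policies.

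Ji et al. (2026) study multi-armed bandits over a continuum of mean vectors, so their $\log T$ lower bound does not conflict with our theorems. Kang (2026) proves bounded regret under a margin condition for a different metric, which scores only the top-ranked response.

### A.2 Origins of the Techniques

Tilting a posterior by accumulated values is due to Zhang (2022), and Qiu et al. (2023) use value-tilted posteriors in self-play with an exploiter. Comparing regret with information follows Russo and Van Roy (2014). Zhang (2022) and Foster et al. (2021a) make this comparison one context at a time to obtain $\sqrt T$ rates. Our coefficient is related to the disagreement coefficient of Foster et al. (2021b), who also bound theirs by the eluder dimension.

Algorithm 2 combines the confidence sets of Abbasi-Yadkori et al. (2012) with the two-sided optimism of Bai and Jin (2020). Its analysis uses the counting argument of Russo and Van Roy (2013).

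Our lower bound assigns games to hypotheses at random, like the random expert advice in Kale (2014). Agarwal et al. (2012) and Chase et al. (2025) prove related unregularized lower bounds.

## B Theoretical Analysis

For a function class $\mathcal F$, the eluder dimension $\dim_E(\mathcal F,\epsilon)$ of Russo and Van Roy (2013) is the largest $n$ for which there are $u\ge\epsilon$, points $z_1,\dots,z_n$ and functions $f_i\in\mathcal F-\mathcal F$ with

$$|f_i(z_i)|>u,\qquad\sum_{j<i}f_i(z_j)^2\le u^2\qquad(i\le n).\tag{4}$$

Let $\mathcal R_x=\{R_x:R\in\mathcal R\}$.

**Definition 1** (Single-prompt coefficient). *The number $d_{\rm SP}(\epsilon)$ is the smallest $d\ge0$ with the following property. Take any prompt $x$, any finitely supported random pair $(f,b)\in(\mathcal R_x-\mathcal R_x)\times\mathcal A$, and any random response $a$ independent of $(f,b)$. Then, for all $u\ge\epsilon$,*

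$$u^2\,\mathbb P\big(|f(a,b)|>u\big)\le d\,\max_{b'\in\mathcal A}\mathbb E f(a,b')^2 .$$

On the left, the response $b$ may depend on the error $f$. On the right, $b'$ must be chosen without knowing $f$.

**Proposition 1.** *For every $\epsilon>0$:*

*(a) $d_{\rm SP}(\epsilon)\le4\max_x\dim_E(\mathcal R_x,\epsilon)\le4\dim_E(\mathcal R,\epsilon)$.*

*(b) $d_{\rm SP}(\epsilon)\le k$ if every $\mathcal R_x-\mathcal R_x$ spans a space of dimension at most $k$.*

*(c) $d_{\rm SP}(\epsilon)\le k$ if every hypothesis has the form $\phi(x,a)^\top\Theta_x\phi(x,b)$, for a fixed map $\phi$ into $\mathbb R^k$. In particular, $d_{\rm SP}(\epsilon)\le|\mathcal A|$.*

The second inequality in (a) can be very loose. Take two responses, the zero hypothesis, and $N-1$ further hypotheses, each equal to $\pm\frac12$ off the diagonal at its own prompt and zero elsewhere. Then $d_{\rm SP}\le1$, while $\dim_E(\mathcal R,\epsilon)\ge N-1$ for $\epsilon<\frac12$.

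Earlier fast rates often use the coefficient (see Wu et al., 2025)

$$\sup_{z_{1:T}}\sum_{t\le T}\min\Big\{1,\ \sup_{f\in\mathcal R-\mathcal R}\frac{f(z_t)^2}{\lambda+\sum_{s<t}f(z_s)^2}\Big\}.$$

For large $T$ it is at least $\frac13\dim_E(\mathcal R,\epsilon)$. To see this, repeat each point of (4) $m=\lceil\lambda/u^2\rceil$ times. Every copy contributes at least $1/(3m)$.

### B.1 Linear Two-Player Zero-Sum Games

**Corollary 1.** *Take the logistic link, $\alpha\le1$ and $k\ge10$. Let $\mathcal R\ni R^*$ be a reciprocal class bounded by $R_0$, consisting of functions $\phi(x,a,b)^\top\lambda$ with $\lambda\in\mathbb R^k$, $\|\phi\|_2\le1$ and $\|\lambda\|_2\le\sqrt k$. With probability at least $1-2\delta$, Algorithm 1 achieves*

$$\mathrm{Regret}(T)=O\Big(\frac{\kappa k\log(|\mathcal R|/\delta)}{\alpha\log k}\Big)$$

*if $\mathcal R$ is finite. If $\mathcal R$ is infinite, running it on a $1/T$-net gives $O\big(\kappa k^2\log(kT/\delta)/(\alpha\log k)\big)$.*

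The corresponding bound in the TANPO paper is $\widetilde O(\kappa^2k\sqrt T\log(|\mathcal R|/\delta))$.

### B.2 Proof of Theorem 1

The main step bounds average exploitability by the variance that the min-player can probe. Lemmas B.4 to B.6 are elementary and appear in Section B.8.

**Lemma B.1.** *Fix $t$ and $x$, and write $\pi=\pi^t(\cdot|x)$ and $v=v_t(x)$. Every skew-symmetric $F$ bounded by $R_0$ has $\mathrm{Gap}_F(\pi)\le2R_0$. For every $\epsilon\ge\alpha$,*

$$G_t(x):=\mathbb E_{R\sim w_t}\mathrm{Gap}_{R_x}(\pi)\le\frac{2dv}{\epsilon}+\min\Big\{\epsilon,\ \frac{e^{\epsilon/\alpha}}{2\alpha}v\Big\}.$$

*Proof.* Put $\bar F=\bar R_t(x,\cdot,\cdot)$ and $g_F(b)=(F-\bar F)(b,\pi)$. Skew-symmetry gives $F(\pi,\pi)=0$ and $\mathbb E_\pi g_F=0$. By (1) and Lemma B.5(a),

$$\mathrm{Gap}_F(\pi)=\alpha\log\mathbb E_{b\sim\pi}e^{g_F(b)/\alpha}\le2R_0.$$

Let $b_F$ maximize $g_F$. Since $g_F\le(g_F(b_F)-\epsilon)_++\min\{g_F,\epsilon\}$ pointwise,

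$$\mathrm{Gap}_F(\pi)\le(g_F(b_F)-\epsilon)_++\alpha\log\mathbb E_\pi e^{\min\{g_F,\epsilon\}/\alpha}.\tag{5}$$

Now let $F=R_x$ with $R\sim w_t$.

*Small errors.* The second term of (5) is at most $\epsilon$. By Lemma B.5(b), it is also at most $\frac{e^{\epsilon/\alpha}}{2\alpha}\mathbb E_\pi g_F^2$. Jensen's inequality and (2) give $\mathbb E_Fg_F(b)^2\le v$ for every $b$.

*Large errors.* Draw an independent copy $F'$ of $F$ and an independent $a\sim\pi$. Set $f=F-F'$. Then $g_F(b_F)=\mathbb E_{F',a}f(b_F,a)$ and $\max_{b'}\mathbb Ef(a,b')^2=2v$. By Jensen's inequality, skew-symmetry and Definition 1,

$$\mathbb E(g_F(b_F)-\epsilon)_+\le\mathbb E\big(|f(a,b_F)|-\epsilon\big)_+\le\int_\epsilon^\infty\frac{2dv}{u^2}\,du=\frac{2dv}\epsilon.\qquad\square$$

*Proof of Theorem 1.* Let $\xi=\log N/T_0$, which is zero when $T_0=\infty$.

**Step 1: the choice of $\eta$.** We claim that

$$\frac{G_t(x)}\eta\le\frac{v_t(x)}{10\kappa}+\xi.\tag{6}$$

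If $\eta=45\kappa d/(\alpha\log d)$, apply Lemma B.1 with $\epsilon=\frac\alpha2\log d\ge\alpha$. Since $\sqrt d\le d/\log d$, it gives $G_t\le4.5\,dv_t/(\alpha\log d)$, which implies (6).

Otherwise take $\epsilon=20\kappa d/\eta$. We have $\epsilon\ge\frac49\alpha\log d\ge\alpha$ because $d\ge10$. The bound $G_t\le2dv_t/\epsilon+\epsilon$ gives (6), since $\epsilon/\eta=\xi$.

**Step 2: the total weight.** Define

$$W_t=\frac1N\sum_{R\in\mathcal R}\ \prod_{s<t}\Big(1+\frac{\mathrm{Gap}_{R_{x_s}}(\pi^s(\cdot|x_s))}\eta\Big)\sqrt{\frac{\mathbb P_R(y_s|z_s)}{\mathbb P_{R^*}(y_s|z_s)}}.$$

Its summands are proportional to $w_t$. Condition on the past and on $x_t$, which fixes $b_t$. Let

$$H_R=1-\mathbb E_{a_t}\sum_y\sqrt{\mathbb P_R(y|z_t)\mathbb P_{R^*}(y|z_t)}\ \ge0.$$

A second moment is at least the variance, so Lemma B.4 and (2) give

$$\mathbb E_{w_t}H_R\ge\frac{\mathbb E_{a_t}\mathbb E_{w_t}(R-R^*)(z_t)^2}{10\kappa}\ge\frac{v_t(x_t)}{10\kappa}.$$

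The conditional expectation of $W_{t+1}/W_t$ is therefore

$$\mathbb E_{w_t}\Big[\Big(1+\frac{\mathrm{Gap}_{R_{x_t}}}\eta\Big)(1-H_R)\Big]\le1+\frac{G_t(x_t)}\eta-\frac{v_t(x_t)}{10\kappa}\le e^\xi.$$

Let $X_t=\mathrm{Gap}_{R^*_{x_t}}(\pi^t(\cdot|x_t))/\eta$. The summand of $R^*$ shows that $W_{T+1}\ge N^{-1}\prod_{t\le T}(1+X_t)$. Apply Lemma B.6 to $e^{-\xi T}W_{T+1}$. With probability at least $1-\delta$, for all $T$,

$$\sum_{t\le T}\log(1+X_t)\le\log(N/\delta)+\xi T.\tag{7}$$

**Step 3: averaging over prompts.** Let $\mathbb E_t$ condition on the first $t-1$ episodes. The regret of episode $t$ is $r_t=\eta\,\mathbb E_tX_t$. Since $0\le X_t\le2R_0/\eta$,

$$\mathbb E_t\frac1{1+X_t}=1-\mathbb E_t\frac{X_t}{1+X_t}\le e^{-r_t/(\eta+2R_0)}.$$

Thus $\prod_{t\le T}e^{r_t/(\eta+2R_0)}/(1+X_t)$ is a nonnegative supermartingale. With probability at least $1-\delta$, for all $T$,

$$\frac{\mathrm{Regret}(T)}{\eta+2R_0}\le\sum_{t\le T}\log(1+X_t)+\log(1/\delta).$$

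Combine this with (7) and $\xi T\le\log N$. For the last claim of the theorem, both links satisfy $2R_0\le4\kappa$, and $4\kappa\le\eta$ when $T_0=\infty$ and $\alpha\le1$. $\square$

### B.3 Proof of Proposition 1

**Part (a).** Fix $x$, $u$ and the random variables of Definition 1. Let $\zeta=(f,b)$ have law $\nu$, and set

$$q(\zeta)=\mathbb P_a(|f(a,b)|>u),\qquad p=\mathbb Eq(\zeta),\qquad v=\max_{b'}\mathbb Ef(a,b')^2.$$

We may assume $p>0$, and then $v>0$.

Draw $n=\lfloor pu^2/(2v)\rfloor+1$ independent samples $(\zeta_i,a_i)$ from the law of $(\zeta,a)$ conditioned on $|f(a,b)|>u$. Define

$$S_i=\sum_{j\ne i}\mathbf 1\{q(\zeta_j)\ge q(\zeta_i)\}\,f_i(a_j,b_j)^2.$$

The marginal law of $\zeta_i$ is $\nu q/p$. Writing $\zeta'=(f',b')$, each summand has expectation at most

$$\sum_{\zeta,\zeta'}\frac{\nu(\zeta)q(\zeta)\,\nu(\zeta')}{p^2}\mathbf 1\{q(\zeta')\ge q(\zeta)\}\,\mathbb E_af(a,b')^2\le\sum_{\zeta'}\frac{\nu(\zeta')q(\zeta')}{p^2}\,v=\frac vp.$$

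The inequality uses the indicator to replace $q(\zeta)$ by $q(\zeta')$.

Markov's inequality gives $\mathbb P(S_i>u^2)\le(n-1)v/(pu^2)\le\frac12$. Hence some outcome has at least $n/2$ indices with $S_i\le u^2$. Listed in nonincreasing order of $q(\zeta_i)$, these indices satisfy (4). Thus $\dim_E(\mathcal R_x,\epsilon)\ge n/2\ge pu^2/(4v)$. The second inequality in (a) follows by restriction to one prompt.

**Parts (b) and (c).** We use the design argument of Kiefer and Wolfowitz (1960). Given positive semidefinite $k\times k$ matrices $\Sigma_b$, restrict to the range of their sum. Choose a distribution $\rho$ maximizing $\log\det\Sigma_\rho$, where $\Sigma_\rho=\sum_b\rho(b)\Sigma_b$. First-order optimality gives $\mathrm{tr}(\Sigma_\rho^{-1}\Sigma_b)\le k$, and so $\Sigma_b\preceq k\Sigma_\rho$.

For (b), write $f=\theta^\top\psi$ in a basis $\psi$, and take $\Sigma_b=\mathbb E_a\psi(a,b)\psi(a,b)^\top$. For (c), take $\Sigma_b=\phi(x,b)\phi(x,b)^\top$. In both cases, for all $f$ and $b$,

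$$\mathbb E_af(a,b)^2\le k\,\mathbb E_{b'\sim\rho}\mathbb E_af(a,b')^2.$$

Average over $(f,b)$ and apply Markov's inequality. Indicator features give the bound $|\mathcal A|$. $\square$

### B.4 Proof of Corollary 1

The finite case follows from Theorem 1 and Proposition 1(b).

In the infinite case, take a sup-norm $1/T$-net inside $\mathcal R$ of size at most $(1+2\sqrt kT)^k$, and use $T_0=\infty$. The supermartingale inequality in Step 2 does not require $R^*$ to lie in the net. Let $R^\circ$ be a net point within $1/T$ of $R^*$, and define $X_t$ using $R^\circ$. Because $\log\sigma$ is 1-Lipschitz, (7) holds with an extra $\frac12$ on the right. Step 3 then bounds the cumulative exploitability under $R^\circ$, which differs from the true regret by at most $1$. $\square$

### B.5 Proof of Theorem 2

We first turn a one-episode trade-off into a lower bound for a class of size $N$. Fix a reference policy common to all prompts. Let $\nu$ be a distribution on a finite set $S$ of at least two games, with smallest mass $m>0$, and fix $F_0\in S$. Define

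$$I_\nu(\pi,\mu)=\mathbb E_{F\sim\nu,\,a\sim\pi,\,b\sim\mu}D_{\rm KL}\big(\mathbb P_F(\cdot|a,b)\,\|\,\mathbb P_{F_0}(\cdot|a,b)\big).$$

The *product instance* has prompts $x=(x^1,\dots,x^N)\in S^N$ and $d_0=\nu^{\otimes N}$. Under hypothesis $i$, the game at prompt $x$ is $x^i$.

**Lemma B.2.** *Let $c_F(\pi,\mu)\ge0$ be a cost, and let $\gamma\ge c_0>0$ satisfy*

$$\mathbb E_{F\sim\nu}c_F(\pi,\mu)\ge\max\{c_0,\ \gamma I_\nu(\pi,\mu)\}\quad\text{for all }\pi,\mu,\qquad\sqrt N\ge\frac6{m^2}\log\frac{4\gamma}{mc_0}.$$

*Let the true index $J$ be uniform. On the product instance, every learner has*

$$C:=\mathbb E\sum_{t\le T}\mathbb E_{x\sim d_0}c_{x^J}\big(\pi^t(\cdot|x),\mu^t(\cdot|x)\big)\ge\frac1{18}\min\{\gamma\log N,\ c_0T\}.$$

*Proof.* Condition on the learner's internal randomness. Put $\rho=m^2/\big(2\log\frac{4\gamma}{mc_0}\big)$, so that $e/\rho\le\sqrt N$.

Consider an observer who sees the interaction and keeps a posterior $w$ on $J$. Before each episode, as long as some index has posterior mass at least $\rho$, the observer asks whether it equals $J$. On the answer "yes" the observer stops. The learner sees none of the answers. Call an episode *live* if the observer has not stopped before it is played.

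*A live episode.* Condition on the observer's knowledge. It determines $\pi^t,\mu^t$, and it satisfies $\sum_iw_i^2\le\rho$. For a fresh prompt $x$, the posterior law of the true game is $\nu_x(F)=\sum_iw_i\mathbf 1\{x^i=F\}$. By Hoeffding's inequality and $|S|\le1/m$, the event $\frac12\nu\le\nu_x\le\frac32\nu$ fails with probability at most

$$\frac2m e^{-m^2/(2\rho)}=\frac{c_0}{2\gamma}\le\frac12.$$

On this event, $\mathbb E_{\nu_x}c_F\ge\max\{c_0/2,\ \gamma I_{\nu_x}/3\}$ for every pair of policies. So the conditional expected cost $r$ of the episode is at least $c_0/4$.

The triple $z_t$ is conditionally independent of $J$. Given $x$, the label has mutual information at most $\min\{1,I_{\nu_x}\}$ with $J$, because mutual information is at most the average divergence to any fixed law. The expected decrease in posterior entropy is thus at most

$$3r/\gamma+c_0/(2\gamma)\le5r/\gamma.$$

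*The questions.* A question with success probability $q\ge\rho$ decreases expected entropy by the binary entropy of $q$, which is at most $q\log(e/\rho)$. The expected sum of these probabilities equals the expected number of "yes" answers, which is at most one. The questions therefore remove at most $\log(e/\rho)\le\frac12\log N$ in total.

*The remaining entropy.* It is zero if the observer has stopped and at most $\log N$ otherwise. Moreover, $C\ge\frac14c_0T\,\mathbb P(\text{episode }T\text{ is live})$.

The chain rule for entropy now gives

$$\log N\le\frac{5C}\gamma+\frac12\log N+\frac{4C}{c_0T}\log N,$$

and the claim follows. $\square$

**The hard games.** Let $K\ge1$, $p\in(0,\frac12]$ and $8\alpha\log(eK/p)\le\Delta\le1$. The responses are $0,1,\dots,K$. Put

$$r_0(a)=(R_0-\Delta)\mathbf 1\{a\ne0\},\qquad F_0(a,b)=r_0(a)-r_0(b),\qquad F_k=F_0+\Delta A_k\quad(1\le k\le K).$$

We use two choices of $A_k$.

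- *General variant:* $A_k(k,0)=1=-A_k(0,k)$, and all other entries are zero.
- *Bradley–Terry variant:* $A_k(a,b)=\mathbf 1\{a=k\}-\mathbf 1\{b=k\}$.

All these games are skew-symmetric and bounded by $R_0$. Set $\nu(F_0)=1-p$ and $\nu(F_k)=p/K$.

Let $L=\Delta/(4\alpha)\ge2\log(eK/p)$. Let $q$ be the distribution with $q(k)=e^{-L}$ for $k\ge1$ and the remaining mass on $0$. Take $\pi_{\rm ref}\propto q\,e^{-r_0/\alpha}$.

**Lemma B.3.** *For all $\pi,\mu$, with $s=1-\pi(0)$,*

$$\mathbb E_\nu\mathrm{Gap}_F(\pi)\ge\frac\Delta{16}\max\{s,p\},\qquad I_\nu(\pi,\mu)\le\frac{p\Delta^2}K\Big(\frac e{2\kappa}+\frac s4\Big).$$

*In the general variant, the term $s/4$ can be omitted.*

*Proof.* The choice of $\pi_{\rm ref}$ cancels $F_0$. With $A_0=0$,

$$\mathrm{Gap}_{F_k}(\pi)=\max_{\mu'}\{\Delta A_k(\mu',\pi)-\alpha D_{\rm KL}(\mu'\|q)\}+\alpha D_{\rm KL}(\pi\|q).$$

Suppose $s<p$. For $k\ge1$, the point mass on $k$ gives $\mathrm{Gap}_{F_k}\ge\Delta(1-s)-\alpha L\ge\Delta/4$. These games have total mass $p$.

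Suppose $s\ge p$. Data processing and $(1-s)\log(1-s)\ge-s$ give

$$D_{\rm KL}(\pi\|q)\ge s\log\frac{s}{eKe^{-L}}\ge\frac{sL}2.$$

Hence $\mathrm{Gap}_{F_0}\ge s\Delta/8$, and $F_0$ has mass at least $\frac12$. This proves the first bound.

The divergence between two logistic laws with logits $\Delta$ apart is at most $\frac{\Delta^2}2\max\sigma'$, with the maximum taken between the logits. A comparison of $0$ with $k$ separates only $F_k$ from $F_0$. Its logits have absolute value in $[R_0-\Delta,R_0]$, where $\sigma'\le e/\kappa$ because $\log\sigma'$ is 1-Lipschitz.

A comparison of two nonzero responses has probability at most $s$. It is uninformative in the general variant. In the Bradley–Terry variant it separates at most two games from $F_0$, each by divergence at most $\Delta^2/8$. $\square$

*Proof of Theorem 2.* Take $K=d$. Use $p=\frac12$ in the general variant and $p=1/\kappa$ in the Bradley–Terry variant. By Lemma B.3, the cost $\mathrm{Gap}_F(\pi)$ satisfies the first condition of Lemma B.2 with

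$$\gamma=\frac{\kappa d}{32\Delta},\qquad c_0=\frac{p\Delta}{16},\qquad m=\frac pd.$$

For the second condition, let $Z=\kappa d/\alpha$. We have $p\ge1/\kappa$ and $8\alpha\le\Delta\le1$, so

$$\frac6{m^2}\log\frac{4\gamma}{mc_0}=\frac{6d^2}{p^2}\log\frac{2\kappa d^2}{p^2\Delta^2}\le18\alpha^2Z^2\log Z\le Z^3\le\sqrt N.$$

Every learner therefore has worst-case expected regret at least

$$\frac1{576}\min\Big\{\frac{\kappa d\log N}\Delta,\ 2p\Delta T\Big\}.\tag{8}$$

For (a), use the general variant with $\Delta=\max\{8\alpha\log(6d),\sqrt{\kappa d\log N/T}\}$. For (b), use the Bradley–Terry variant with $\Delta=8\alpha\log(e\kappa d)$. In each case $\Delta$ is admissible and the first term of (8) is the minimum.

Differences of games lie in the span of $A_1,\dots,A_d$, so $d_{\rm SP}\le d$ by Proposition 1(b). In the general variant the games differ on only $d$ unordered pairs. No unordered pair can occur twice in (4), so each prompt has eluder dimension at most $d$. $\square$

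### B.6 Proof of Theorem 3

**Step 1: estimation.** Let $W_t=N^{-1}\sum_R\prod_{s<t}\sqrt{\mathbb P_R(y_s|z_s)/\mathbb P_{R^*}(y_s|z_s)}$, which is at least $1/N$. Given the past and $z_t$, Lemma B.4 and Jensen's inequality bound the expectation of $W_{t+1}/W_t$ by $\exp(-(\bar R_t-R^*)(z_t)^2/(10\kappa))$. By Lemma B.6, with probability at least $1-\delta$,

$$\sum_{t\ge1}(\bar R_t-R^*)(z_t)^2\le B.\tag{9}$$

On this event $R^*\in\mathcal C_t$ for all $t$. The error $g_t=R^*-M_t$ then satisfies $|g_t|\le\min\{\omega_t,|R^*-\bar R_t|\}$.

**Step 2: one episode.** Work on the event (9). Fix a prompt and omit $t$. Pointwise, $g-h\le\min\{g,\epsilon\}$, and so $(g-h)(a,\mu)\le\min\{g(a,\mu),\epsilon\}$. By Lemma B.5, the max-player's gain from switching to a best response is

$$\alpha\log\mathbb E_{a\sim\pi}e^{(g-h)(a,\mu)/\alpha}-(g-h)(\pi,\mu)\le h(\pi,\mu)+\frac{\sqrt D}{2\alpha}\,\mathbb E_{\pi\otimes\mu}g^2.$$

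The same argument with $-g$ bounds the min-player's gain. The duality gap is the sum of the two gains. Episode $t$ thus contributes at most $\mathbb E_tY_t$, where

$$Y_t=2h_t(z_t)+\frac{\sqrt D}\alpha\,g_t(z_t)^2.$$

**Step 3: the bonuses.** Lemma B.4 implies $4R_0^2\le10\kappa\le B$. Fix $u\in[\epsilon,2R_0]$, and open $\lceil4B/u^2\rceil\le5B/u^2$ empty lists.

Suppose $\omega_t(z_t)>u$. Some difference $f$ of two members of $\mathcal C_t$ has $|f(z_t)|>u$ and $\sum_{s<t}f(z_s)^2\le4B$. On at least one list the sum of $f^2$ is at most $u^2$. Append $z_t$ to that list.

Every list satisfies (4) with $u\ge\alpha$, so its length is at most $D$. Hence $\omega_t(z_t)>u$ in at most $5BD/u^2$ episodes. Integrating over $u$ gives $\sum_th_t(z_t)\le5BD/\epsilon$. With (9),

$$\sum_tY_t\le\frac{10BD}\epsilon+\frac{\sqrt D\,B}\alpha\le\frac{21BD}{\alpha\log D}.$$

**Step 4: conditional expectations.** We always have $h_t\le\omega_t^2/(4\epsilon)$ and $\omega_t^2,g_t^2\le10\kappa$. Therefore $0\le Y_t\le c:=12\kappa D/(\alpha\log D)$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{t\le T}(\mathbb E_tY_t/2-Y_t)/c$ is a supermartingale. With probability at least $1-\delta$,

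$$\sum_t\mathbb E_tY_t\le2\sum_tY_t+2c\log(1/\delta).$$

On both events, the right side is at most $444\,\kappa D\log(N/\delta)/(\alpha\log D)$. $\square$

### B.7 Proof of Proposition 2

**Part (i).** Use the hard games with $K=R_0=\Delta=1$, for which the two variants coincide. Set

$$\theta=2^{-11},\qquad p=\sqrt{\theta/T},\qquad\alpha=\frac1{8\log(e/p)},\qquad N=T^3.$$

Only a comparison of the two different responses is informative, so $I_\nu\le p(\pi(1)+\mu(1))/8$. By Lemma B.3, the cost $\mathrm{Gap}_F(\pi)+\theta\,\mathrm{Gap}_F(\mu)$ satisfies the first condition of Lemma B.2 with $c_0=p/16$ and $\gamma=\theta/(2p)=pT/2$. The condition on $N$ holds for large $T$.

Let $C_\pi$ and $C_\mu$ be the players' expected cumulative exploitabilities under uniform $J$. Lemma B.2 gives

$$C_\pi+\theta C_\mu\ge pT/288.$$

The expected duality gap is $C_\pi+C_\mu$, so it is $\Omega(\sqrt T)$.

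In the TANPO framework, the min-player best-responds under one hypothesis $j$. In a Bradley–Terry game, that best response is the optimal policy for $j$. Its exploitability is zero when $x^j=x^J$ and at most $1$ otherwise, and the latter has probability at most $2p$. Thus $C_\mu\le2pT$, and $C_\pi\ge pT/500=\Omega(\sqrt T)$.

**Part (ii).** Start from the Bradley–Terry variant with $R_0=\Delta=1$, $d=T$, $p=1/\kappa$, $\alpha=1/(8\log(e\kappa T))$ and $N=\lceil(\kappa T/\alpha)^6\rceil$. By (8), every learner has regret $\Omega(T)$.

Add a prompt at which all hypotheses are zero. Give it probability $1-\beta$, where $\beta=1/(2\sqrt T)$, and scale the other probabilities by $\beta$. A learner for the new instance can be run on the old one by replacing each sample, with probability $1-\beta$, by a simulated sample at the new prompt. Its regret on the new instance is at least $\beta$ times the regret of this simulation, and hence is $\Omega(\sqrt T)$.

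Assumption 2 of the TANPO paper concerns two sums. Their terms are $V_{R_1}-V(\pi,\mu)$ and $V(\pi,\mu)-V_{R_2}(\pi,\dagger)$. Here $V_{R_1}$ and $\pi$ are the equilibrium value and policy under a hypothesis $R_1$, and $\mu$ is the best response to $\pi$ under a hypothesis $R_2$. Each term is at most $\max_{i}\mathbb E_{d_0,\pi,\mu}|R_i-R^*|\le2\beta=1/\sqrt T$. The additive slack $\epsilon T$ in that assumption covers both sums at $\epsilon=1/\sqrt T$. Therefore $d_{\rm TGEC}(1/\sqrt T)=0$. $\square$

### B.8 Technical Lemmas

**Lemma B.4.** *For $s,s'\in[-R_0,R_0]$,*

$$1-\sqrt{\sigma(s)\sigma(s')}-\sqrt{(1-\sigma(s))(1-\sigma(s'))}\ge\frac{(s-s')^2}{10\kappa}.$$

*Proof.* Let $\varphi=\arcsin\sqrt\sigma$, so that $\varphi'\ge1/(2\sqrt\kappa)$. The left side equals $1-\cos(\varphi(s)-\varphi(s'))$. Now use $1-\cos t\ge0.4\,t^2$, which holds for angles up to a right angle. $\square$

**Lemma B.5.** *Let $U,g:\mathcal A\to\mathbb R$, $\pi\propto\pi_{\rm ref}e^{U/\alpha}$ and $\epsilon\ge0$.*

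*(a) For $\Phi(\mu)=\mathbb E_\mu(U+g)-\alpha D_{\rm KL}(\mu\|\pi_{\rm ref})$, we have $\max\Phi-\Phi(\pi)=\alpha\log\mathbb E_\pi e^{g/\alpha}-\mathbb E_\pi g$.*

*(b) $\alpha\log\mathbb E_\pi e^{\min\{g,\epsilon\}/\alpha}\le\mathbb E_\pi g+\frac{e^{\epsilon/\alpha}}{2\alpha}\mathbb E_\pi g^2$.*

*Proof.* Up to a constant, $\Phi(\mu)=\mathbb E_\mu g-\alpha D_{\rm KL}(\mu\|\pi)$. Part (a) is then the Gibbs variational formula.

For (b), let $c\ge0$. The inequality $e^{\min\{s,c\}}\le1+s+e^cs^2/2$ holds for $s\le c$ by Taylor's theorem. It holds for $s>c$ because the right side is increasing there. Take $s=g/\alpha$ and $c=\epsilon/\alpha$, average, and use $\log y\le y-1$. $\square$

**Lemma B.6** (Ville's inequality). *A nonnegative supermartingale that starts at $1$ stays at most $1/\delta$ at all times, with probability at least $1-\delta$.*
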